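# The Size of a Number in Domineering Is Linear in Its Birthday

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uiterwijk and Barton proved that every dyadic rational and every multiple of up is the value of a single-component Domineering position. We study how many squares such positions need, where a position is any finite set of lattice squares. We obtain three results.

First, let $x=p/2^n$ with $p$ odd and $n\ge1$. We construct a single-component position with value $x$ and at most $2\lceil|x|\rceil+8n-3$ squares, whereas every position with this value has at least $2\lceil|x|\rceil+2n$ squares. This determines the smallest size within a factor of 4. In the worst case the earlier construction is exponential in $n$, and any sum of fragments with values $\pm2^{-j}$ is at least quadratic.

Second, we deduce that the single-component positions with at most $N$ squares take $2^{\Theta(N)}$ different number values.

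Third, for $n\ge2$ we give single-component positions with values $n\cdot{\uparrow}$ and $n\cdot{\downarrow}$ and size $\lceil 9n/2\rceil+2$. So the known size $5n+1$ is not optimal for any $n\ge4$.

## 1. Introduction

Domineering is played by two players on a finite set of squares of the square lattice. Left (Vertical) covers two vertically adjacent free squares, Right (Horizontal) covers two horizontally adjacent free squares, and a player who cannot move loses. Combinatorial Game Theory (CGT) [1, 4, 10] assigns a value to every position. The *size* of a position is its number of squares. We do not require a position to be reachable from a rectangular board.

Uiterwijk and Barton [12] computed the values of all single-component positions up to size 15 and then built two infinite families. Their Number Theorem realizes every dyadic rational. For $n\ge4$ it obtains $p/2^n$ by linking $|p|$ fragments with value $\pm2^{-n}$, so a typical fraction with $n$ binary digits takes exponentially many squares. Their Ups and Downs Theorem realizes $n\cdot{\uparrow}$ with $5n+1$ squares.

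In this article we ask how far these sizes can be reduced. For numbers we settle the order of growth: eight squares per binary digit of the fractional part are enough, and two are necessary. Adding up fragments with values $\pm 2^{-j}$ cannot achieve this. We use a chain of small modules instead, in which each module halves the interval left open by the modules before it. All proofs can be checked by hand.

Section 2 reviews earlier work and collects our tools. In Section 3 we define the chains, determine their values, and derive the bounds for numbers. Section 4 treats ups and downs. Section 5 gives conclusions and two challenges.

## 2. Background

We first describe related work (Subsection 2.1). Then we list the facts from CGT that we need (Subsection 2.2) and give three rules for comparing positions (Subsection 2.3).

### *2.1. Related Research*

Values of many small positions appear in [1, 4]. Wolfe [13] and Kim [9] analyzed snakes. As reported by Guy [6], Kim found snakes with value $2^{-n}$ for arbitrarily large $n$. Uiterwijk and Barton [12] linked copies of these by means of Conway's Bridge Splitting Theorem and their own Bridge Destroying Theorem. Both theorems give conditions under which a position equals the sum of its fragments. Uiterwijk [11] extended this approach to networks with cycles.

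Linking one snake per binary digit, as is done in [12] for eighths, would be cheaper than linking $|p|$ equal snakes. We show in Subsection 3.6 that every such sum still needs quadratically many squares in the worst case. We know of no earlier linear bound for all numbers.

Other work concerns nimbers [5] and high temperatures [7]. Huntemann, McKay, and Tennenhouse [8] and Burke, Leman, and Tennenhouse [3] studied Partizan Arc Kayles, the extension of Domineering to graphs. Our five-square fragment $Z$ is the graph $A_2$ of [8]. There it is attached at its middle vertex to create hot positions; we attach it at a different vertex.

### *2.2. Facts from Combinatorial Game Theory*

The following facts can be found in [10]. We have $G\ge H$ if and only if no Right option $G^R$ is $\le H$ and no Left option $H^L$ is $\ge G$. To exclude $H^L\ge G$ it suffices to find a Left option of $G$ that is $\ge H^L$. We call this the *comparison rule*.

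A number $x=p/2^n$ with $p$ odd and $n\ge1$ has canonical form $\{x-2^{-n}\mid x+2^{-n}\}$ and birthday $\lceil|x|\rceil+n$. The game tree of any game is at least as high as the birthday of its value.

We use ${\uparrow}=\{0\mid *\}$, ${\uparrow}*=\{0,*\mid0\}$, and ${\Uparrow}=\{0\mid{\uparrow}*\}$. For $k\ge 2$, the only canonical Left option of $k\cdot{\uparrow}$ or $k\cdot{\uparrow}+*$ is $0$. The games $*$, ${\uparrow}*$, and ${\downarrow}*$ are confused with $0$.

We write $G\lesssim H$ if $G\le H+\varepsilon$ for every positive number $\varepsilon$, and $G\approx H$ if $G-H$ is infinitesimal.

### *2.3. Cutting and Splitting*

We regard a position as a graph whose edges are labeled vertical or horizontal. A move deletes both ends of an edge. In proofs we allow such graphs even when they do not fit in the lattice. *Transposing* a graph exchanges the two labels and negates the value.

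To *cut* an edge is to delete it. To *split* a vertex is to replace it by one new leaf for each of its edges. A leaf is called vertical or horizontal according to its edge. The next lemma contains the ideas of Conway's proof of the Bridge Splitting Theorem [4].

**Lemma 1.**

(a) *Cutting a horizontal edge, or splitting a vertex that has only vertical edges, cannot decrease the value.*

(b) *Cutting a vertical edge, or splitting a vertex that has only horizontal edges, cannot increase the value.*

(c) *If a vertex has a leaf, giving it a second leaf of the same direction does not change the value.*

*Proof.* For (a), suppose that the same edges have been played in the old and the new graph. Every vertical edge still playable in the old graph is playable in the new one. Every horizontal edge still playable in the new graph is playable in the old one. So Left, playing second, wins the new game minus the old one by copying moves. Part (b) follows by transposing. In (c) the new leaf only duplicates a move, and this remains so during play. □

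A *corner* is a graph consisting of one vertex and its leaves, at least one in each direction. Its value is $*$.

## 3. Numbers in Domineering

We first define chains as graphs (Subsection 3.1). After bounding their pieces (Subsections 3.2 and 3.3) we determine their values (Subsection 3.4). We then place them on the board (Subsection 3.5) and count squares (Subsection 3.6).

### *3.1. Modules and Chains*

Figure 1 shows four *vertical modules* $E$, $T$, $K$, and $S$, of sizes 2, 3, 8, and 7. The square $r$ is the *port*. It belongs to the preceding part of the chain, but we count the *entrance edge* $rs$ as an edge of the module. The *exit* of $T$ and $K$ is $w$, the exit of $S$ is $t$, and $E$ has no exit. *Horizontal modules* are the transposes of vertical ones, with the same names for their squares.

```
                         . . w .
                         . f d .        f d . .
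            . w          . . m .        . m . .
 t s        t s          t s c e        e c s t
 . r        . r          . r . .        . . r .

  E          T              K              S
```

Figure 1: The four vertical modules, each drawn with its port $r$.

A *block* is either $S$ alone, or a sequence $TK\cdots KS$ with zero or more letters $K$. A *word* is a sequence of zero or more blocks, optionally followed by $E$. A final $E$ is treated as a block by itself.

A *chain* consists of a *root*, which is a single edge, followed by the modules of a word. One square of the root is its exit. The exit of each part serves as the port of the next. The first module has the direction of the root, and the direction changes after every $S$ and nowhere else. Hence all edges at a port have the same direction.

A *tail* is a final segment of a word; its direction is that of its first module. We define a number $y$ for each tail by

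$$y(\emptyset)=0,\qquad y(E)=\tfrac12,\qquad y(TC)=y(KC)=\tfrac12\,y(C),\qquad y(SC)=\tfrac12\bigl(1-y(C)\bigr).$$

For a tail $C$ with $n\ge1$ modules, $y(C)$ is an odd multiple of $2^{-n}$ and $0<y(C)\le\frac12$.

The *target* of a chain with word $C$ is $1-y(C)$ if the root is vertical, and $y(C)-1$ if it is horizontal. We will prove that every chain equals its target. Figure 2 gives an example.

```
 # # . # # . .
 . # . . # . .
 # # # # # . .
 . . # . # # #
 . # # . # . #
 . . # . . . .
 # # # # . . .
 . # . . . . .
 # # . . . . .
 . # . . . . .
 . # . . . . .
```

Figure 2: The chain with word $TKSSE$ and its root at the bottom. It has size 29 and value $29/32$.

The idea is that the part before a port is worth slightly more with the port than without it. Left can cover $s$ together with the port, and Right can cover $s$ and leave the port, so the new value lies halfway. Stray stars could spoil this. The edge $sc$ repairs them, since it gives Right a second way to cover $s$ whose result differs by $*$.

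### *3.2. Small Fragments*

We name four graphs built from the vertical module $S$.

- $Z$ consists of $e,c,m,d,f$.
- $V$ consists of $S$ and its port $r$.
- $U$ is $V$ without $t$.
- $W$ is $V$ with two more vertices $d',f'$, a vertical edge $rd'$, and a horizontal edge $d'f'$.

**Lemma 2.** *We have $Z=0$, ${\downarrow}*=V\le U\le{\uparrow}$, and $W\ge-\frac12$.*

*Proof.* Directly, $Z=\{-1\mid *\}=0$.

In $V$, Left's move $rs$ gives $0$. Her moves $cm$ and $md$ give at most $-1+*$; for $md$, cut $sc$. Right's moves $st$, $sc$, and $ce$ give $0$, $*$, and $0$. His move $df$ leaves the six-square position with value $\{*\mid 0,*\}={\downarrow}$. Since ${\downarrow}$ is confused with ${\downarrow}*$, we get $V=\{0\mid0,*\}={\downarrow}*$.

Cutting $st$ gives $V\le U$. All Left options of $U$ are at most $0$, and Right's move $sc$ gives $*$. Hence $U\le{\uparrow}$.

In $W$, Right's moves $d'f'$, $st$, $sc$, $ce$, and $df$ give $V$, $*$, $0$, $*$, and a copy of $V$. Left's move $rs$ gives $-1$. The comparison rule yields $W\ge\{-1\mid0\}=-\frac12$. □

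We call the moves $ce$ and $df$ in a module $S$ *idle*. They belong to Right if the module is vertical, and to Left if it is horizontal. The following reversibility argument, together with its transpose, lets us ignore them.

**Lemma 3.** *Let $G$ contain some designated disjoint copies of $Z$, each attached by a single horizontal edge to a vertex outside these copies. Call Right's moves inside the copies idle. Let $x$ be a number in canonical form. If no $x^L$ is $\ge G$, and no non-idle Right option of $G$ is $\le x$, then $G\ge x$.*

*Proof.* Let $G'$ arise from $G$ by deleting some of the copies. Cutting their attaching edges and using $Z=0$ gives $G'\ge G$. For the same reason, each non-idle Right option of $G'$ is at least the corresponding option of $G$. So $G'$ also satisfies the hypotheses.

We now use induction on the number of copies. After an idle move $ce$ or $df$, Left replies $md$ or $cm$, respectively. This deletes the copy, apart from an isolated vertex, and so leaves a game $\ge x$. Hence no idle option is $\le x$ either, and the comparison rule applies. □

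### *3.3. Tails and Heads*

For a tail $C$, let $C^-$ be the graph of its modules, and let $C^+$ be this graph with the first port added as a leaf. Let $\langle C\rangle$ be $C^+$ with two more vertices: one joined to the port in the direction of $C$, and a leaf on that vertex in the other direction. For example, $\langle E\rangle$ is a copy of $Z$ and $\langle S\rangle=W$ when the modules are vertical. For the empty tail we put $C^\pm=0$ and $\langle C\rangle=*$.

**Lemma 4.**

(a) *Every tail satisfies $C^+\approx0$.*

(b) *If $C$ is a vertical word, then $\langle C\rangle\gtrsim-\frac12$. If it is a horizontal word, then $\langle C\rangle\lesssim\frac12$.*

(c) *If a vertical $S$ is followed by a single module $N\in\{E,S\}$, then $(SN)^+\le0$.*

*Proof.* (a) We use induction and may assume that the tail is vertical. The graph $E^+$ is a corner. In the other cases Lemma 1 gives the following bounds, all of which are infinitesimal.

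| Graph | Lower bound | Upper bound |
|---|---|---|
| $(TC)^+$ | $*+C^+$ (cut $sw$) | $*+C^+$ (split $w$) |
| $(KC)^+$ | $V+C^+$ (cut $dw$) | $3\cdot*+C^+$ (cut $sc$, split $m$ and $w$) |
| $(SC)^+$ | $V+C^+$ (split $t$) | $U+C^+$ (cut $st$) |

(b) For vertical words, $\langle E\rangle=0$. Cutting $sw$ gives $\langle TC\rangle\ge Z+C^+$. Splitting $t$ gives $\langle SC\rangle\ge W+C^+$. The horizontal case follows by transposing.

(c) We list Left's non-idle options. In the first module, $rs$ gives $Z+N^+$, which is $*$ or ${\uparrow}*$. The moves $cm$ and $md$ give at most $-1+\langle N\rangle<0$; for $md$, cut $sc$. In $N$, the move $st$ gives $V={\downarrow}*$, and the move $sc$, if present, gives $V+*={\downarrow}$. None of these is $\ge0$, so the transpose of Lemma 3 applies. □

Now fix a chain $G$ with target $x$. Suppose that its $j$-th module $M$ is vertical. We use the following notation for $M$.

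- $C$ is the tail after $M$.
- The *head* $P$ is the part of $G$ before $M$, including the port $r$.
- $P[\cdots]$ is $P$ together with the listed squares of $M$.
- $i$ is the number of modules before $M$ in its block.
- The *base* $\beta$ is the target of the chain that precedes this block.
- $g=2^{1-j}$.

Induction on $j$, using the definition of $y$, shows that

$$x=\beta-g\,y(MC),\qquad\text{and hence}\qquad \beta-\tfrac g2\le x<\beta. \tag{1}$$

For a horizontal module the formula is $x=\beta+g\,y(MC)$.

Two special cases will be needed. If $i\ge1$, then $P-r$ is itself a chain, since $T-w$ is a copy of $E$ and $K-w$ is a copy of $S$. By (1) its target is $\beta-g$. If $i=0$ and $j>1$, then the preceding module is a horizontal $S$, and its base is $\beta-g$.

**Lemma 5.** *Assume that every chain with fewer modules than $G$ equals its target. Then:*

(a) *$\beta\lesssim P\le\beta+i\cdot*$.*

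(b) *If $i\ge1$, then $P[st]\approx\beta$ and $\beta\lesssim P[stcem]\le P$.*

(c) *$P-r\lesssim\beta-g$. If $i\ge1$ or $j=1$, then $P-r=\beta-g$.*

(d) *If $i=0$, then $P[s]\lesssim\beta-g+1$.*

*Proof.* (a), (b) For $i=0$ we have $P=\beta$ by assumption. For the upper bounds, split $r$, cut $sc$, and split $m$, as far as these are present. The added squares then fall apart into corners. So $P[st]\le P+*$ and $P[stcem]\le P+2\cdot*=P$. Likewise, the head that follows a module $T$ or $K$ is at most $P+*$.

For the lower bounds let $i\ge1$. The head $P$ ends in a corner, namely $s,t,w$ of a module $T$ or $d,f,w$ of a module $K$. One vertical edge joins this corner to the rest $P'$ of $P$. Cutting it gives

$$P\ge P'+*,\qquad P[st]\ge P'+Z,\qquad P[stcem]\ge P'+V .$$

For $i=1$ we have $P'=\beta$. If $M=K$, then $P[stcem]$ is the graph $P'$ of the next module. By induction on $i$, all three right-hand sides are $\gtrsim\beta$.

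(c), (d) If $i\ge1$, then $P-r$ is a shorter chain with target $\beta-g$. If $j=1$, then $\beta=g=1$, $P-r=0$, and $P[s]=1$.

In the remaining case the preceding module is a horizontal $S$. Its head $Q$ satisfies $Q\approx\beta-g$ by the transpose of (a). Cut its entrance edge, which is horizontal. From $P-r$ we obtain $Q$ and a transposed $Z$ with a duplicate leaf, so $P-r\le Q$. In $P[s]$ we also split the square $s$ of that horizontal module, which now has only vertical edges. This yields the same two graphs and a vertical path with three vertices. So $P[s]\le Q+1$. □

### *3.4. The Value of a Chain*

We first show that every move that is not idle misses the target by more than an infinitesimal.

**Lemma 6.** *Assume that every chain with fewer modules than $G$ equals its target. Then every non-idle Left option of $G$ is $\lesssim$ some number less than $x$. Every non-idle Right option is $\gtrsim$ some number greater than $x$.*

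*Proof.* The statement is invariant under transposition. So it suffices to treat the moves in a vertical root or a vertical module.

If the root is vertical and the word is $D$, then Left's move in the root leaves $D^-\le D^+\approx0$, while $x\ge\frac12$.

Now consider a vertical module $M$. Right's non-idle moves in $M$ are as follows.

| Module | Move | Lower bound for the option |
|---|---|---|
| $E$, $T$ | $st$ | $P+C^+$ |
| $K$ | $st$ | $P+Z+C^+$ (cut $dw$) |
| $S$ | $st$ | $P+Z+C^+$ (here $C^-\ge C^+$, as $C$ is horizontal) |
| $K$, $S$ | $sc$ | $P+*+C^+$ (in $K$, cut $dw$) |
| $K$ | $ce$ | $P[st]+*+C^+$ (cut $dw$) |
| $K$ | $df$ | $P[stcem]+C^+$ |

A module $K$ always has $i\ge1$. By Lemmas 4 and 5, each bound is $\approx\beta$, and $\beta>x$.

Left's moves in $M$ fall into five cases.

*The entrance edge $rs$.* This leaves $P-r$ and a remainder. The remainder is $C^+$ for $E$ and $T$, and $Z+C^+$ for $S$. For $K$ it is at most $2\cdot*+C^+$, by splitting $m$ and $w$. So the option is $\lesssim\beta-g<x$.

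*The edge $sw$ of $T$, or $dw$ of $K$.* This leaves $P+C^-$ or $P[stcem]+C^-$. The tail $C$ is vertical and begins with $K$ or $S$. We claim that $C^-\lesssim-2y(C)$.

- If $C=KC'$, cut $sc$ and split $m$ and $w$ in its first module. This gives $C^-\le-1+2\cdot*+C'^+\approx-1\le-2y(C)$.
- If $C=SC'$, cut $sc$ in its first module. We obtain $Z$ and a shorter chain with horizontal root $st$ and word $C'$. So $C^-\le y(C')-1=-2y(C)$.

Thus the option is $\lesssim\beta-2y(C)$. This is less than $x=\beta-\frac g2y(C)$.

*The edge $md$ of $K$.* Cutting $sc$ bounds the option by $P[st]-1+C^+\approx\beta-1<x$.

*The edge $cm$ of $K$.* This leaves $P[st]+\langle C\rangle$. The chain with vertical root and word $TC$ is shorter than $G$, so its value is $1-\frac12y(C)$. Cutting its first entrance edge gives $1+\langle C\rangle\le1-\frac12y(C)$. So the option is $\lesssim\beta-\frac12y(C)$. This is less than $x=\beta-\frac g2y(C)$, because $j\ge2$.

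*The edges $cm$ and $md$ of $S$.* Split $r$, and after $md$ also cut $sc$. In both cases the option is at most $-1+P+\langle C\rangle$. If $C$ is empty, this is $\approx\beta-1<x$. Otherwise $C$ is a horizontal word, and Lemma 4(b) shows that the option is $\lesssim\beta-\frac12$. This is less than $x=\beta-\frac g2(1-y(C))$, because $y(C)>0$. □

It remains to find one good move for each player. Here the bounds must be exact, since an infinitesimal error could change the value.

**Theorem 1** (Chain Theorem for Domineering)**.** *Every chain equals its target.*

*Proof.* We use induction on the number $n$ of modules. A root alone has value $1$ or $-1$, as required.

Let $n\ge1$. By Lemmas 3 and 6 it suffices to find a Left option $\ge x-2^{-n}$ and a Right option $\le x+2^{-n}$. By transposition it is enough to find the Right option in every chain with $n$ modules. There are three cases.

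*Case 1: the last module is vertical.* In the notation for this module, $x+2^{-n}=\beta$. Right's move $st$ gives a game equal to $P\le\beta+i\cdot*$. This suffices if $i$ is even. If $i$ is odd, then the module is $S$, and the move $sc$ gives $P+*\le\beta$.

*Case 2: the last module is horizontal, and it has $i\ge1$ or $j=1$.* Now $x+2^{-n}=\beta+g$. Right plays the entrance edge. He obtains a game equal to $P-r$, which is $\beta+g$ by the transpose of Lemma 5(c).

*Case 3: the last module $N$ is horizontal and follows a vertical $S$.* We use the notation for this vertical $S$. By (1) we have $x=\beta-g/4$, so $x+2^{-n}=\beta$.

If $i=1$, Right plays $st$ in the preceding module $T$. This gives $\beta+(SN)^+$, which is $\le\beta$ by Lemma 4(c).

If $i\ge2$, the preceding module is a $K$, whose head $Q$ satisfies $Q\le\beta+(i-1)\cdot*$. Right's move $sc$ in this $K$ gives at most $Q+*+(SN)^+\le Q+*$, by splitting $w$. His move $df$ gives $Q[stcem]+(SN)^+\le Q$. One of these two options is $\le\beta$.

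If $i=0$, Right plays the entrance edge of $N$. What remains of $N$ has value $0$, so the option equals $A=P[scemdf]$. We show that $A\le\beta$. Here $P$ is a shorter chain with value $\beta$. Splitting $r$ gives $A\le P+U\approx\beta$, so no $\beta^R$ is $\le A$. Left's non-idle options of $A$ are as follows.

- A move in $P$ to $P^L$ gives a game equal to $P^L$ if it covers $r$. Otherwise it gives at most $P^L+U$, by splitting $r$. Both are less than $\beta$, by Lemma 6 applied to $P$.
- The move $rs$ gives $(P-r)+Z\lesssim\beta-g$, by Lemma 5(c).
- The moves $cm$ and $md$ give at most $P[s]-1$; for $md$, cut $sc$. By Lemma 5(d) this is $\lesssim\beta-g$.

None of them is $\ge\beta$. The transpose of Lemma 3 gives $A\le\beta$. □

### *3.5. Placing a Chain on the Board*

Put a vertical root on $(0,-1)$ and $(0,0)$, with exit $(0,0)$. Place vertical modules as drawn in Figure 1, with the first coordinate increasing to the right and the second upward. For horizontal modules, exchange the two coordinates relative to the port.

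**Lemma 7.** *No two parts of the chain overlap. The only adjacencies that are not edges of the chain arise from three consecutive modules $S,S,S$, where $d$ of the first touches $e$ of the third. These adjacencies do not change the value.*

*Proof.* Suppose that a vertical module has its port at $(0,0)$. The module lies in rows $\ge1$, and the preceding part, apart from the port, lies in rows $\le-1$. So consecutive parts touch only along the entrance edge. The horizontal case is symmetric.

Call the sum of the coordinates of a square its *level*. Figure 1 shows three facts.

- From port to exit, the level rises by 2 in $T$ and $S$, and by 5 in $K$.
- In a part with an exit, no square has a higher level than the exit. The only other square on that level is $d$ of $S$.
- No square of a module has a lower level than its port, except $e$ of $S$, which is one level lower.

Hence non-consecutive parts are disjoint. They can touch only if exactly one module, $T$ or $S$, lies between them. In that case the later square is $e$ of a module $S$, and the earlier square is an exit or $d$ of a module $S$.

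By symmetry let the later $S$ be vertical, and put the exit of the earlier part at $(0,0)$. If the middle module is $T$, then $e=(-2,3)$. The earlier square is $(0,0)$, or $d=(2,-2)$ of a horizontal $S$, and neither touches $e$. If the middle module is $S$, then $e=(-1,2)$. The earlier square is $(0,0)$, or $d=(-2,2)$ of a vertical $S$. Only this last square touches $e$.

The extra edge $de$ is horizontal, so adding it cannot increase the value. The square $e$ has only horizontal edges. Splitting it restores the old graph, with a duplicate of the leaf $f$ at $d$. By Lemma 1, adding the edge cannot decrease the value either. We apply this to the extra edges one at a time. □

### *3.6. The Size of a Number*

A block $B\ne E$ with $\ell$ modules satisfies $y(BC)=2^{-\ell}(1-y(C))$. So a chain represents its value as an alternating sum of powers of 2, as in Booth's recoding of binary numbers [2]. Choosing the block lengths gives our main result.

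**Theorem 2** (Number Size Theorem for Domineering)**.** *Let $x=p/2^n$ with $p$ odd and $n\ge1$. Every Domineering position with value $x$ has at least $2\lceil|x|\rceil+2n$ squares. There is a single-component position with value $x$ and at most $2\lceil|x|\rceil+8n-3$ squares.*

*Proof.* A position with value $x$ admits a sequence of $\lceil|x|\rceil+n$ moves, since that is the birthday of $x$. Each move covers two squares. This proves the lower bound.

For the construction, we first show that every $y\in(0,\frac12]$ with denominator exactly $2^n$ equals $y(C)$ for a word $C$ of $n$ modules ending in $E$. For $y=\frac12$ take $C=E$. Otherwise choose $\ell\ge1$ with $2^{-\ell-1}\le y<2^{-\ell}$. Then $y'=1-2^\ell y$ lies in $(0,\frac12]$ and has denominator exactly $2^{n-\ell}$. By induction there is a word for $y'$. We put in front of it the block of $\ell$ modules that ends in $S$.

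Transposing if necessary, we may assume that $x=k+1-y$, with $k=\lfloor x\rfloor$ and $0<y\le\frac12$. By Theorem 1 and Lemma 7, the word for $y$ gives a single-component position with value $1-y$. Its size is at most $2+8(n-1)+2=8n-4$.

If $k\ne0$, we add $k$ through a bridging square, as in [12]. Put the port of the final $E$ at $(0,0)$ and add the square $z=(1,1)$, which duplicates the leaf $t$. Attach to $z$ a strip of $2|k|$ further squares, running upward if $k>0$ and to the right if $k<0$. The new squares have level at least 2, and all squares before $E$ have level at most 0. So the only contact with the chain is the edge $sz$.

The strip has value $k$ and the chain has value $1-y$, each with or without $z$. Thus cutting either edge at $z$, or splitting $z$, gives the value $x$. If the two edges have different directions, the two cuts bound the value from both sides. If they have the same direction, a cut and the split do so. Hence the position has value $x$. Its size is at most $8n-3+2|k|$, and $|k|\le\lceil|x|\rceil$. □

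A nonzero integer $k$ needs exactly $2|k|$ squares. So for every number with birthday $b\ge1$, the smallest single-component position has between $2b$ and $8b$ squares. This also shows how many number values a complete endgame database contains.

**Corollary 1.** *For $N\ge8$, the single-component positions with at most $N$ squares take at least $2^{\lfloor N/8\rfloor}$ and fewer than $2^{N/2+1}$ different number values.*

*Proof.* Let $n=\lfloor N/8\rfloor$. Each of the $2^{n+1}-2$ nonzero multiples of $2^{-n}$ in $(-1,1)$ needs at most $8n-1$ squares. In the other direction, only $2^{b+1}-1$ numbers have birthday at most $b$. □

Finally, we show that sums of fragments with values $\pm2^{-j}$ cannot reach linear size. Let $n$ be even and $x=(1-2^{-n})/3$, which is $0.0101\ldots01$ in binary. Suppose that $x$ is such a sum, with $a_j$ fragments of value $\pm2^{-j}$ for each $j\ge0$. For $0\le i<n$, the number $2^ix$ is at distance at least $\frac14$ from every integer. Hence

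$$\sum_{j>i}a_j2^{i-j}\ge\tfrac14 .$$

Multiplying by $i+1$ and summing over $i$ gives $\sum_j ja_j\ge n(n+1)/8$. A fragment with value $\pm2^{-j}$ has more than $2j$ squares. So the fragments together have at least $n(n+1)/4$ squares, while Theorem 2 needs at most $8n-1$.

## 4. Ups and Downs in Domineering

We describe a column of squares by a binary string, in which 1 marks a square that has a horizontal leaf. The six-square position $0110$ has value ${\uparrow}$. Uiterwijk and Barton [12] overlap copies of it vertically to obtain $n\cdot{\uparrow}$ with $5n+1$ squares. They also note that two copies can be overlapped horizontally. We show that both overlaps can be used at once. For completeness, we first prove the two inequalities that we need about their positions.

**Lemma 8.**

(a) *The column $(011)^k0$ has value at least $k\cdot{\uparrow}$.*

(b) *The graph $H$ formed by two copies of $0110$ that share one horizontal leaf has value at most ${\Uparrow}$.*

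*Proof.* (a) We allow an extra 1 at $j\in\{0,1,2\}$ of the two ends, and prove by induction that the value is at least $X=k\cdot{\uparrow}+j\cdot*$.

If Right covers an extra 1, the result is $\ge X+*$. Any other move of his leaves two columns of the same kind, with $k-1$ pairs 11 and $j+1$ extra ones in total. That result is $\ge X+{\downarrow}*$. Neither is $\le X$.

It remains to match the canonical Left options of $X$. If $k=0$ and $j$ is even, there are none. If $k\ge1$ and $j$ is even, Left covers a pair 11 and obtains at least $0$. If $j=1$, she covers the two squares at the end without an extra 1, and again obtains at least $0$. If $k=j=1$, she also obtains $*$ by covering the pair 11.

(b) Let $u,v$ and $u',v'$ be the squares marked 1 in the two copies, where $v$ and $v'$ share the leaf. Let $H'$ be the game left after covering $u$ with one of its leaves, which either player can do.

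The Left options of $H'$ have values ${\uparrow}$, $0$, and $*$, and none is $\ge{\uparrow}*$. Right moves from $H'$ to $0$ by covering $u'$. So $H'\le{\uparrow}*$.

The Left options of $H$ have values ${\uparrow}$, ${\uparrow}*$, and $H'$, and none is $\ge{\Uparrow}$. Right has the option $H'\le{\uparrow}*$. So $H\le{\Uparrow}$. □

```
 . # . # .
 # # . # #
 . # # # .
 . # . # .
 # # . # #
 . # # # .
 . # . # .
```

Figure 3: A position with value $4\cdot{\uparrow}$ and size 20.

**Theorem 3** (Ladder Theorem for Domineering)**.** *For every $n\ge2$ there are single-component positions with values $n\cdot{\uparrow}$ and $n\cdot{\downarrow}$ and size $\lceil9n/2\rceil+2$.*

*Proof.* Let $k=\lfloor n/2\rfloor$. Take the squares $(0,h)$ and $(2,h)$ for $0\le h\le3k$. For $0\le i<k$ add the rung $(1,3i+1)$ and the leaves $(-1,3i+2)$ and $(3,3i+2)$; see Figure 3. This uses $9k+2$ squares. If $n$ is odd, extend the left column upward by three squares and add the leaves $(1,3k+1)$ and $(-1,3k+2)$.

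The rungs have only horizontal edges. Splitting them gives two columns as in Lemma 8(a), so the value is at least $n\cdot{\uparrow}$. The squares in rows divisible by 3 have only vertical edges. Splitting them gives $k$ copies of $H$, and one copy of $0110$ if $n$ is odd. By Lemma 8(b) the value is at most $n\cdot{\uparrow}$. Transposing gives $n\cdot{\downarrow}$. □

## 5. Conclusions and Future Research

We have shown how far the Number Theorem of [12] can be improved, up to a constant factor. A number with birthday $b\ge1$ needs at least $2b$ squares, and $8b$ squares suffice even for a single component. Consequently, complete endgame databases contain exponentially many different numbers. For multiples of up we have reduced the size from $5n+1$ to $\lceil9n/2\rceil+2$, which is smaller for all $n\ge4$.

We have not determined the best constants. Both lower bounds below come from the birthday alone and make no use of the lattice. We propose two challenges.

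**Challenge 1.** *Find the least constant $c$ such that every number in $(0,1)$ with denominator $2^n$ is the value of a single-component position with at most $(c+o(1))n$ squares.*

Theorem 2 gives $2\le c\le8$.

**Challenge 2.** *Find the corresponding constant for $n\cdot{\uparrow}$.*

Since $n\cdot{\uparrow}$ has birthday $n+1$, Theorem 3 places it between $2$ and $9/2$.
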